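# Dependent Labels Can Beat Independent Ones: Optimal Estimation Rates at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression from one sample of binary labels that interact through a Markov random field. Estimators in this model are usually judged against the rate for independent labels. We show that at low temperature this rate can be beaten by a power of $n$, and we determine exactly how far. For $\alpha$-Hölder functions on a grid in $[0,1]^D$, $\alpha<D$, we construct an Ising network with bounded row sums on which a polynomial-time estimator has uniform error $(\log n/n)^{\alpha/(\alpha+D)}$. Stone's minimax rate for independent labels is $(\log n/n)^{\alpha/(2\alpha+D)}$. No interaction of any kind improves on our rate, ferromagnetic interactions never improve on Stone's, and pseudo-likelihood can miss the gain. For linear classes of bounded dimension we prove the opposite conclusion about pseudo-likelihood: it is locally minimax up to a constant, for every interaction of bounded order and width, at every temperature.

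## 1 Introduction

In classical binary regression, the labels $y_1,\dots,y_n\in\{\pm1\}$ are independent given the features $x_1,\dots,x_n$. For spatial and network data, Dagan, Daskalakis, Dikkala, Goel and Kandiros [1] studied the model
$$
P_{f,\beta}(y)\ \propto\ \exp\Big(\beta H(y)+\sum_{i=1}^n y_if(x_i)\Big). \tag{1}
$$
The interaction $H$ is known. The function $f$ and the inverse temperature $\beta$ must be estimated from a single draw of $y$.

They bound the error of the maximum pseudo-likelihood estimator (MPLE) for general function classes, at all temperatures. Their lower bounds, however, are proved using parameters with $|\beta|\le1/2$. This leaves two questions about strong dependence. Is the rate for independent labels the best one can hope for? And does pseudo-likelihood extract all the information in the sample?

For Hölder classes we answer both questions negatively and find the best rate that dependence allows. For linear classes we answer the second question positively, instance by instance.

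### 1.1 Overview of Results

**Assumptions 1 (and notation).** For $F:\{\pm1\}^n\to\mathbb R$, let $\partial_iF$ be half the difference between its values at $y_i=1$ and $y_i=-1$, and let $\nabla F=(\partial_iF)_i$. Let $\|F\|_1$ be the sum of the absolute coefficients of its multilinear expansion. Its *width* is $\max_i\|\partial_iF\|_1$.

An *Ising network* is $H(y)=\frac12y^\top Ay$, where $A$ is symmetric, has zero diagonal, and has absolute row sums at most $1$. The MPLE maximizes $\prod_iP_{f,\beta}(y_i\mid y_{-i})$ over the parameter set. Unmarked norms are Euclidean. The constants in $c,C,\lesssim,\asymp$ depend only on the fixed parameters of the setting.

**Setting 1 (Hölder classes).** Fix $D\ge1$, $\alpha>0$ and $R\ge1$, and put $r=\lceil\alpha\rceil-1$. Let $n$ be a sufficiently large power of $2^D$, and let the $x_i$ be the centers of the $n$ congruent dyadic cubes of $[0,1]^D$.

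Let $\|f\|_{C^\alpha}$ be the maximum of the sup norms of the derivatives of order at most $r$ and the $(\alpha-r)$-Hölder constants of those of order $r$. Put
$$\mathcal F_\alpha=\{f:\ |f|\le1,\ \|f\|_{C^\alpha}\le R\}.$$
The error $\|\hat f-f\|_\infty$ is the maximum over the $x_i$.

For independent labels the minimax rate is $(\log n/n)^{\alpha/(2\alpha+D)}$ [2]. Our main result beats it.

**Theorem 1 (Faster than independent labels).** *Suppose Setting 1 with $\alpha<D$. There are an Ising network and a polynomial-time estimator such that, for all $f\in\mathcal F_\alpha$ and $\beta\in[200,400]$, with probability at least $1-1/n$,*
$$
\|\hat f-f\|_\infty+|\hat\beta-\beta|\ \lesssim\ \Big(\frac{\log n}{n}\Big)^{\alpha/(\alpha+D)}.
$$

Theorem 1 is proved in Appendix B. The network satisfies the row-sum normalization of [1], and $\beta$ does not grow with $n$. So every label remains noisy even when all the others are known. The network is designed for the purpose, with signed weights and unbounded degrees. We have not optimized the range of $\beta$.

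**Theorem 2 (Lower bounds).** *Suppose Setting 1, with $\beta$ known, and let $\mathcal M=\inf_{\tilde f}\sup_{f\in\mathcal F_\alpha}\mathbb E\|\tilde f-f\|_\infty$.*

*(a) For every function $H:\{\pm1\}^n\to\mathbb R$ and every $\beta$,*
$$\mathcal M\gtrsim\max\big\{(\log n/n)^{\alpha/(\alpha+D)},\ n^{-1/2}\big\}.$$
*The same bound without the logarithm holds for root mean squared error.*

*(b) For an Ising network with $\beta A\ge0$ entrywise, or with $|\beta|\le1/2$,*
$$\mathcal M\gtrsim(\log n/n)^{\alpha/(2\alpha+D)}.$$

Theorem 2 is proved in Appendix C. It shows that Theorem 1 is optimal up to a constant among all interactions. When $\alpha\ge D$, we may apply Theorem 1 with any smoothness below $D$. Hence **the best exponent that dependence allows is $\min\{\alpha/(\alpha+D),1/2\}$, for every $\alpha$ and $D$.** For Lipschitz functions, dependence saves one dimension: $1/(D+2)$ becomes $1/(D+1)$.

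**Theorem 3 (Pseudo-likelihood misses the gain).** *Let $\alpha=D=R=1$, fix $\gamma>0$, and use the loss $\|\hat f-f\|_\infty+|\hat\beta-\beta|$ on $\mathcal F_1\times[200,400]$. There is an Ising network on which some estimator has loss at most $n^{-1/2+\gamma}$ with probability at least $1-1/n$, at every parameter. On the same network, at $f=0$, the MPLE has loss at least $cn^{-1/3}$ with probability at least $c$.*

Theorem 3 is proved in Appendix C. No such gap occurs for linear classes.

**Setting 2 (Linear classes).** Fix $q,B,M,\kappa$. Let $H$ have degree at most $q$, width at most $1$ and no constant term. Let $f(x)=x^\top\theta$ with $\theta\in\mathbb R^d$. Assume $\|x_i\|\le M$ and $X^\top X\succeq\kappa nI$, where $X$ has rows $x_i$; this implies $d\le M^2/\kappa$. Write $\eta=(\theta,\beta)$, and let $\hat\eta$ be the MPLE over $\|\eta\|\le B$.

For $v=(u,b)\in\mathbb R^d\times\mathbb R$ and a seminorm $\|\cdot\|_\star$, define
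$$
\Gamma_v(y)=\|Xu+b\nabla H(y)\|^2,\qquad
\sigma(y)^2=\sup_{v\ne0}\frac{\|v\|_\star^2}{\|v\|^2+\Gamma_v(y)}.
$$

**Theorem 4 (Optimality at every temperature).** *Suppose Setting 2. For every $n$, every seminorm, every $\|\eta^*\|\le B$ and every $\rho\in(0,1]$,*
$$
\mathbb E_{\eta^*}\|\hat\eta-\eta^*\|_\star\ \lesssim\ \sqrt{\mathbb E_{\eta^*}\sigma^2}\ \lesssim\ \frac{\sqrt{\log(2/\rho)}}{\rho}\ \inf_{\tilde\eta}\sup_{\|\eta-\eta^*\|\le\rho}\mathbb E_\eta\|\tilde\eta-\eta\|_\star .
$$

Theorem 4 is proved in Appendix D. It includes critical points and phase coexistence, and it loses no factor of $\log n$.

The rate is explicit. Regress $\nabla H(y)$ on $X$, with coefficient vector $\hat u$ and residual sum of squares $G$. Since $\|\hat u\|\le\kappa^{-1/2}$,
$$\|v\|^2+\Gamma_v\asymp b^2(1+G)+n\|u+b\hat u\|^2.$$
Thus $\sigma^2\asymp1/(1+G)$ for estimating $\beta$, and $\sigma^2\asymp1/n+\|\hat u\|^2/(1+G)$ for estimating $\theta$.

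### 1.2 Related Work

Regression in model (1) is studied in [1, 3, 4]. Those upper bounds at best recover the rate for independent labels.

Dependence is known to help in other models. It can reduce asymptotic variance in Gaussian mixtures with Ising labels [5]. Antipersistent additive errors speed up smoothing because the noise cancels [6]. Such cancellation is impossible here, since every linear statistic $\langle g,y\rangle$ has variance at least $c\|g\|^2$ (Lemma 3). Our gain comes from amplifying the signal.

Amplification by coupled spins is familiar in biophysics [7], and banks of thresholds are familiar from analog-to-digital conversion. We combine these ideas with discrepancy theory [8] and average interpolation [9]. The first bound in Theorem 2(a) is a packing argument of the kind used in differential privacy [10]. We know of no earlier result that beats the independent-label exponent in model (1).

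For parametric models, the single-sample analysis of the MPLE on general networks goes back to [11–13]. The statistic $G/n$ is due to Ghosal and Mukherjee [14]. They prove an error bound of order $\sqrt n/G$ for ferromagnets in a constant field, and impossibility on dense Erdős–Rényi graphs. Their upper bound was extended to cubic interactions in [15]. Sharp local minimax constants are known for subcritical random graphs [16]. Koehler, Heckett and Risteski [17] relate the efficiency of pseudo-likelihood to entropy factorization for the true distribution. Theorem 4 needs no such property of the true distribution.

**Roadmap.** Section 2 defines the network and the estimator, and Section 3 explains the main ideas. Appendix A proves preliminary lemmas. Appendices B–D prove the theorems.

## 2 The Network and the Estimation Algorithm

Assume $\alpha<D$. Write $L=\log n$ and $h=(f(x_i))_i$. Let $\mathcal P$ be the polynomials of degree at most $r$. A cube of *level* $j$ is a dyadic cube of side $2^{-j}$, and $\operatorname{avg}_Q$ is the average over the sites in $Q$.

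**Scales.** Let $J$ be the largest integer with $2^{J(\alpha+D)}\le n/L$. Put
$$
\epsilon=2^{-J\alpha},\qquad j_0=\lfloor J(1-\alpha/D)\rfloor,\qquad \omega=2^{-j_0\min(\alpha,1)},
$$
$$
\zeta=\frac{D-\alpha}{2+D/\alpha},\qquad \epsilon_j=\epsilon\,2^{-\zeta(J-j)}\quad(j_0\le j\le J).
$$
Then $\epsilon$ has the order of the target rate and $\sum_j\epsilon_j\lesssim\epsilon$. Also $\epsilon=o(\omega)$ and $\omega\le n^{-c}$.

**Stencils.** Fix $\ell\ge1$ with $2^{\ell-1}>r$. Let $V$ be the space of restrictions of $\mathcal P$ to $\{1,\dots,2^\ell\}^D$, and fix an integer basis $W$ of $V^\perp$.

A cube $Q$ of level $j\in[j_0,J]$ splits into cubes $Q_b$ of level $j+\ell$. For $w\in W$, its *stencil* $\psi=\psi_{Q,w}\in\mathbb R^n$ is defined by
$$\langle\psi,e\rangle=\|w\|_1^{-1}\sum_bw_b\operatorname{avg}_{Q_b}e\qquad(e\in\mathbb R^n).$$
We have $\|\psi\|_1=1$, and $\psi$ annihilates $\mathcal P$. Write $s_i=\operatorname{sgn}\psi_i$. Cubes of level $j_0+\ell$ are called *coarse*.

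**Lemma 1 (Reconstruction).** *Suppose $e\in\mathbb R^n$ satisfies:*

- *$|\operatorname{avg}_Qe|\le z$ on every coarse cube;*
- *$|\langle\psi,e\rangle|\le z_j$ for every stencil of level $j$;*
- *on every cube of level $J$, $e$ is within $z$ of a member of $\mathcal P$.*

*Then $\|e\|_\infty\lesssim z+\sum_jz_j$.*

Let $g_a(x)=\log\cosh(a+x)-\log\cosh(a-x)$. The $C^\alpha$ norm of $g_a\circ f$ is bounded uniformly in $a\in\mathbb R$ and $f\in\mathcal F_\alpha$. By Taylor's theorem there is a constant $C_0\ge1$ such that every stencil of level $j$ satisfies
$$
|\langle\psi,g_a(h)\rangle|\le C_02^{-j\alpha}. \tag{2}
$$

**Lemma 2 (Disjoint quadrature rules).** *The sites can be split recursively in two, in polynomial time, with the following property. Call a part $U$ at depth $k$ a class of density $\delta=2^{-k}$. For each dyadic cube $Q$ of level $j$ with $m=\delta n2^{-jD}\ge L$, and each $\phi\in C^\alpha$,*
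$$
\Big|\frac1m\sum_{i\in U\cap Q}\phi(x_i)-\operatorname{avg}_Q\phi\Big|
\lesssim\|\phi\|_{C^\alpha}\Big(\frac Lm+\Big(\frac L{\delta n}\Big)^{\alpha/D}\Big).
$$

**The network.** Take disjoint classes of densities $1/2$, $1/8$, $1/8$ and $1/4$. The first is the *reference* $S_0$, and $\bar y$ denotes its mean label. The second consists of isolated sites. The third is paired into a matching, with at most one site left over. The fourth supplies the following blocks.

For each level $j\in[j_0,J]$, define the set of thresholds
$$T_j=\epsilon_j\mathbb Z\cap[-C_02^{-j\alpha},C_02^{-j\alpha}].$$
To each triple $(j,w,\tau)$ with $w\in W$ and $\tau\in T_j$, assign $\|w\|_\infty$ classes of a dyadic density
$$\delta_j\asymp2^{-(\alpha+2\zeta)(J-j)}.$$
Since $|T_j|\lesssim2^{(\alpha+\zeta)(J-j)}$, the total density is at most $1/4$ if the constant in $\delta_j$ is small. By Kraft's inequality, these classes can be chosen disjointly inside the fourth class.

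For each $Q$ of level $j$, form the *block* $S=S(Q,w,\tau)$. In each $Q_b$, it takes the sites of $|w_b|$ of the assigned classes. Distinct blocks are disjoint. Write $\tau_S=\tau$ and $Z_S=\sum_{i\in S}s_iy_i$. Up to an additive constant, set
$$
H(y)=\frac{|S_0|}4\bar y^2+\sum_{\text{blocks }S}\Big(\frac{Z_S^2}{4|S|}+\tau_SZ_S\bar y\Big)+\sum_{\text{matched }\{i,i'\}}y_iy_{i'}. \tag{3}
$$
Row sums are $1$ on the matching and at most $1/2+O(\omega)$ elsewhere. So (3) is an Ising network.

**The phase gap.** For a stencil $\psi$, and for $\|h\|_\infty\le1$, $\beta\in[200,400]$, $|t|\le1$, define
$$
\Phi_\pm(a)=-\frac{(a\mp t)^2}{\beta}+\sum_i|\psi_i|\log\cosh(a\pm s_ih_i),
\qquad
\Lambda_\psi(h,\beta,t)=\max_{a\ge0}\Phi_+-\max_{a\ge0}\Phi_- .
$$
If $h\equiv h_0$ and $t=0$, then $\Phi_+=\Phi_-$, because $\sum_i\psi_i=0$. Let $a_0\ge0$ be their maximizer, and put
$$k(h_0,\beta)=\tanh(a_0+h_0)+\tanh(a_0-h_0).$$

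**The estimator.** For each stencil $\psi=\psi_{Q,w}$ of level $j$, compute
$$
\hat\tau_\psi=-\frac{\epsilon_j}2\sum_{\tau\in T_j}\operatorname{sgn}\big(\bar y\,Z_{S(Q,w,\tau)}\big).
$$
For each coarse $Q$, let $u_Q$ be the mean label of the isolated class in $Q$. Initialize $\tilde h$ on $Q$ as $\operatorname{artanh}u_Q$, clipped to $[-1,1]$, and put $E=C\omega$. Repeat the following steps a sufficiently large constant number of times.

1. Choose $\tilde\beta\in[200,400]$ so that the expected mean of $y_iy_{i'}$ over the matching, under $(\tilde h,\tilde\beta)$, is closest to its observed value.
2. For each coarse cube and each stencil, let $h_0$ be one value of $\tilde h$ in the relevant cube, and set
$$
c_Q=\operatorname{avg}_Q\tilde h+\cosh^2(h_0)\big(u_Q-\operatorname{avg}_Q\tanh\tilde h\big),\qquad
c_\psi=\langle\psi,\tilde h\rangle-\frac{\Lambda_\psi(\tilde h,\tilde\beta,\tilde\beta\bar y\hat\tau_\psi)}{k(h_0,\tilde\beta)}.
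$$
3. By linear programming, find $h'\in[-1,1]^n$ that is within $C\epsilon$ of $\mathcal P$ on each cube of level $J$ and satisfies
$$|\operatorname{avg}_Qh'-c_Q|\le C(\epsilon+\omega E),\qquad|\langle\psi,h'\rangle-c_\psi|\le C(\epsilon_j+\omega E).$$
If there is none, stop. Otherwise replace $\tilde h$ by $h'$, and $E$ by $C'(\epsilon+J\omega E)$.

Finally, run step 1 once more and output $(\tilde h,\tilde\beta)$.

## 3 Proof overview

With independent labels, measuring one number to accuracy $\epsilon$ with high probability costs about $L/\epsilon^2$ sites.

A block of $m$ sites at low temperature has two phases, whose log-odds is about $m\Lambda$. It therefore compares a signed average of the field with a threshold, to precision $\epsilon$, using only $L/\epsilon$ sites. If that average is known to lie in an interval of length $b$, then $b/\epsilon$ blocks locate it. The total cost is $bL/\epsilon^2$.

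Nothing is gained when $b\asymp1$. But the roughly $2^{jD}$ stencil coefficients at level $j$ have $b\asymp2^{-j\alpha}$. Measuring all of them costs about
$$
\sum_{j\le J}2^{j(D-\alpha)}L/\epsilon^2\ \asymp\ L\,\epsilon^{-1-D/\alpha}
$$
sites, which gives the rate in Theorem 1.

Three difficulties remain. An Ising network has no linear terms, so the reference supplies the thresholds. Different blocks need disjoint sites but must measure the same coefficient, which Lemma 2 arranges. Finally, $\Lambda$ is nonlinear in the unknown parameters. It is nearly linear on small cubes, so the iteration contracts.

For Theorem 4, we tilt the true law by $e^{-\Gamma_v}$. If pseudo-likelihood is weak in direction $v$, the tilted law is close in relative entropy to two points on the parameter line with that direction. One is the truth, and the other is at high temperature. Convexity then gives two indistinguishable parameters near the truth.

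## A Preliminary lemmas

### A.1 Proof of Lemma 1

Divide a cube into $k^D$ congruent subcubes, where $k\in\{2^{\ell-1},2^\ell\}$, and rescale so that the subcubes have side $1$. The subcube averages of $p\in\mathcal P$ are the values of $\bar p(x)=\mathbb E\,p(x+\Delta)$ on a tensor grid, where $\Delta$ is a bounded random offset.

The map $p\mapsto\bar p$ is unipotent with bounded entries, so it has a bounded inverse. In particular, for $k=2^\ell$ the vectors of averages of polynomials form exactly $V$. Since $k>r$, it also follows that
$$
\sup|p|\lesssim\max_{\text{subcubes}}|\operatorname{avg}p|. \tag{4}
$$

For each $Q$ of level $j$, the stencil bounds give $p_Q\in\mathcal P$ with $|\operatorname{avg}_{Q_b}(e-p_Q)|\lesssim z_j$ for all $b$. We apply (4) three times.

- At level $j_0$, it gives $\sup_Q|p_Q|\lesssim z+z_{j_0}$.
- For a child $Q'$ of $Q$, it gives $\sup_{Q'}|p_{Q'}-p_Q|\lesssim z_j+z_{j+1}$.
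- At level $J$, it shows that $p_Q$ is within $C(z+z_J)$ of the polynomial approximating $e$.

Summing along the cubes that contain a given site proves the lemma. ∎

### A.2 Proof of Lemma 2

The Beck–Fiala theorem [8] states that vectors with $\|v_i\|_1\le T$ admit signs with $\|\sum_i\pm v_i\|_\infty\le2T$. The signs can be found in polynomial time.

Let $v_i$ have one coordinate for each pair of a dyadic cube, down to the grid scale, and a monomial of degree at most $r$ rescaled to that cube. The coordinate is the value of the monomial at $x_i$ if the cube contains $x_i$, and zero otherwise. Then $\|v_i\|_1\lesssim L$.

Split recursively according to the Beck–Fiala signs. Each split halves the previous error and adds $O(L)$. Hence $\chi_i=\mathbf 1_U(i)-\delta$ satisfies
$$
\Big|\sum_{i\in Q'}\chi_ip(x_i)\Big|\lesssim L\sup_{Q'}|p|
$$
for all these cubes $Q'$ and all $p\in\mathcal P$. Taking $p=1$ gives $\sum_{i\in Q}|\chi_i|\lesssim m$.

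Assume $\|\phi\|_{C^\alpha}=1$. Let $j'\ge j$ be the largest level with $\delta n2^{-j'D}\ge L$. Write $\phi$ as its Taylor polynomial on $Q$, plus the differences of successive Taylor polynomials down to level $j'$, plus a remainder. The differences at level $k$ are $O(2^{-k\alpha})$, and the remainder is $O(2^{-j'\alpha})$. Therefore
$$
\Big|\sum_{i\in Q}\chi_i\phi(x_i)\Big|
\lesssim L+L\sum_{k=j+1}^{j'}2^{(k-j)D-k\alpha}+m2^{-j'\alpha}
\lesssim L+m2^{-j'\alpha}.
$$
The last step uses $\alpha<D$ and $L2^{(j'-j)D}\le m$. Finally, $2^{-j'D}\lesssim L/(\delta n)$ by maximality of $j'$. ∎

### A.3 Measures of bounded width

Call $\nu\propto e^U$ *regular* if $U$ has bounded degree and width. Put
$$\xi_i=y_i-\tanh\partial_iU,\qquad w_i=\operatorname{sech}^2\partial_iU\in[c,1],\qquad K_{ij}=\|\partial_i\partial_jU\|_1.$$
The matrix $K$ is symmetric with bounded row sums. Let $F^i$ denote $F$ evaluated after flipping $y_i$. Then
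$$
\partial_i(FF')=F^i\partial_iF'+F'\partial_iF,\qquad
\mathbb E_\nu(F^i)^2\lesssim\mathbb E_\nu F^2,\qquad
\mathbb E_\nu[\xi_iF]=\mathbb E_\nu[w_i\partial_iF]. \tag{5}
$$
The second relation holds because a flip changes probabilities by a bounded factor. The third follows by conditioning on $y_{-i}$.

**Lemma 3.** *Let $\nu$ be regular, and let $F,a_1,\dots,a_n$ have bounded degree, with $\partial_ia_i=0$. Then*
$$\mathbb E_\nu\langle a,\xi\rangle^2\lesssim\mathbb E_\nu\|a\|^2,\qquad\mathbb E_\nu\|\nabla F\|^2\lesssim\operatorname{Var}_\nu F.$$

*Proof.* We extend the conditional centering calculation of [11]. By (5),
$$
\mathbb E\langle a,\xi\rangle^2=\sum_i\mathbb Ew_ia_i^2+\sum_{i\ne j}\mathbb E\big[w_ia_ia_j^i\,\partial_i\xi_j\big]+\sum_{i\ne j}\mathbb E\big[w_j\,\partial_ia_j\,\partial_j(w_ia_i)\big].
$$
For $i\neq j$ we have $|\partial_i\xi_j|\le K_{ij}$ and $|\partial_j(w_ia_i)|\le|\partial_ja_i|+K_{ij}|a_i|$. Cauchy–Schwarz gives
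$$
\mathbb E\langle a,\xi\rangle^2\lesssim\mathbb E\|a\|^2+\sum_i\mathbb E\|\nabla a_i\|^2. \tag{6}
$$
We prove the second claim by induction on the degree, the constant case being trivial. Take $a=\nabla F$. By induction, the right side of (6) is $O(\mathbb E\|\nabla F\|^2)$. Since $\mathbb E\langle\nabla F,\xi\rangle=0$, (5) gives
$$
c\,\mathbb E\|\nabla F\|^2\le\mathbb E\big[F\langle\nabla F,\xi\rangle\big]\lesssim\sqrt{\operatorname{Var}F\cdot\mathbb E\|\nabla F\|^2}.
$$
This proves the second claim. Applying it to each $a_i$ in (6) proves the first. ∎

**Lemma 4.** *Let $a_1,\dots,a_n$ have bounded degree, with $\max_i\|a_i\|_1$ and $\max_j\sum_i\|\partial_ja_i\|_1$ bounded. Then $G=\|a\|^2$ has bounded degree and width, and $\mathbb E_\nu\|\nabla G\|^2\lesssim\mathbb E_\nu G$ for every regular $\nu$.*

*Proof.* We have $\partial_jG=\sum_i(a_i+a_i^j)\partial_ja_i$. Submultiplicativity of $\|\cdot\|_1$ bounds the width. The matrix $N_{ij}=\|\partial_ja_i\|_1$ has bounded column sums by assumption, and bounded row sums by the degree bound. Cauchy–Schwarz and (5) give $\mathbb E(\partial_jG)^2\lesssim\sum_iN_{ij}\mathbb Ea_i^2$. Sum over $j$. ∎

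We also use approximate tensorization of entropy [18, 19]. Suppose all single-site conditional probabilities of $\pi$ are at least $p_0>0$, and its Dobrushin interdependence matrix has spectral norm at most $1/2$. Then every $\nu$ satisfies
$$\mathrm{KL}(\nu\|\pi)\le C(p_0)\sum_i\mathbb E_\nu\mathrm{KL}\big(\nu(\cdot\mid y_{-i})\,\|\,\pi(\cdot\mid y_{-i})\big).$$
This applies to model (1) when the fields are bounded, $H$ has degree at most $q$ and width at most $1$, and $|\beta|(q-1)\le1/2$. Two binary laws with natural parameters $a,a'$ have divergence at most $(a-a')^2/2$. So for such $\pi$, and $\nu$ of full support,
$$
\mathrm{KL}(\nu\|\pi)\lesssim\mathbb E_\nu\|\nabla\log(\nu/\pi)\|^2. \tag{7}
$$

## B Proof of Theorem 1

### B.1 The phase gap

**Lemma 5.** *On $[0,\infty)$, each $\Phi_\pm$ has a unique maximizer $a_\pm\in[\beta/4,\beta/2+1]$, and on $[0,\beta/4]$ it is at least $1$ below this maximum. Moreover, $1\le\partial_t\Lambda_\psi\le3$ and $1\le k\le2$.*

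*If $|h_0|\le1$, $\beta_0\in[200,400]$, and $\max_{i\in Q}|h_i-h_0|$, $|\beta-\beta_0|$, $|t|$ are all at most $z$, then*
$$
\|\nabla_h\Lambda_\psi-k(h_0,\beta_0)\psi\|_1+|\partial_\beta\Lambda_\psi|\lesssim z. \tag{8}
$$

*Proof.* For $a\ge0$, each $\log\cosh$ term is within $2$ of $a$. So $\Phi_\pm(a)$ is within $2$ of
$$\beta/4\pm t-(a\mp t-\beta/2)^2/\beta.$$
The deficit on $[0,\beta/4]$ is therefore at least $(\beta/4-1)^2/\beta-4\ge1$. On $[\beta/4,\infty)$,
$$\Phi_\pm''\le-2/\beta+\operatorname{sech}^2(\beta/4-1)\le-1/\beta.$$
This gives uniqueness, and the first-order condition gives $a_\pm\le\beta/2+1$. Strong concavity also makes $a_\pm$ Lipschitz in $(h,\beta,t)$, where $h$ carries the sup norm on $Q$.

By the envelope theorem,
$$
\partial_t\Lambda_\psi=\frac{2(a_++a_-)}\beta,\qquad
\partial_\beta\Lambda_\psi=\frac{(a_+-t)^2-(a_-+t)^2}{\beta^2},
$$
$$
\partial_{h_i}\Lambda_\psi=\psi_i\big[\tanh(a_++s_ih_i)+\tanh(a_--s_ih_i)\big].
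$$
The bounds on $\partial_t\Lambda_\psi$ and $k$ follow from the range of the maximizers. At $(h_0,\beta_0,0)$ we have $a_+=a_-=a_0$, so $\nabla_h\Lambda_\psi=k\psi$ and $\partial_\beta\Lambda_\psi=0$ there. The Lipschitz property gives (8). ∎

### B.2 Reading the blocks

**Lemma 6.** *With probability at least $1-O(n^{-2})$, every stencil of every level $j$ satisfies*
$$|\Lambda_\psi(h,\beta,\beta\bar y\hat\tau_\psi)|\lesssim\epsilon_j.$$

*Proof.* **Step 1: the reference is ordered.** Condition on all labels outside $S_0$. The log-weight of the reference is
$$\beta|S_0|\bar y^2/4+b\bar y+\sum_{i\in S_0}h_iy_i$$
for some real $b$. Compare any configuration having $|\bar y|<1/2$ with a constant configuration for which $b\bar y=|b|$. This gives
$$\Pr(|\bar y|<1/2)\le2^{|S_0|}e^{2|S_0|-3\beta|S_0|/16}\le e^{-|S_0|}.$$
From now on, condition only on the reference labels, and assume $|\bar y|\ge1/2$.

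**Step 2: every block is an accurate quadrature rule.** Put $s=J-j$, so that $s\le J\alpha/D+1$. A class of density $\delta_j$ has nominal size $m'=\delta_jn2^{-(j+\ell)D}$ in each $Q_b$. Since $3\zeta\le D-\alpha$,
$$
m'\asymp(L/\epsilon)\,2^{(D-\alpha-2\zeta)s}\ge L/\epsilon_j.
$$
Since $\alpha+2\zeta+\zeta D/\alpha=D$, we also have
$$
\frac{L}{\delta_jn}\,\epsilon_j^{-D/\alpha}\asymp2^{Ds-J\alpha}\lesssim1.
$$
Thus the error in Lemma 2 is $O(\epsilon_j)\|\phi\|_{C^\alpha}$.

Apply that lemma to $\phi=1$ and to $\phi=\log\cosh(a\pm f)-\log\cosh a$, whose norms are bounded uniformly in $a$. A block $S$ then has size $m=m'\|w\|_1(1+O(\epsilon_j))\gtrsim L/\epsilon_j$, and
$$
\sup_{a\in\mathbb R}\Big|\frac1m\sum_{i\in S}\log\cosh(a+s_ih_i)-\sum_i|\psi_i|\log\cosh(a+s_ih_i)\Big|\lesssim\epsilon_j. \tag{9}
$$

**Step 3: every block reveals the sign of its gap.** Put $t=\beta\bar y\tau_S$, so $|t|\lesssim\omega$. The conditional law of the block is proportional to
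$$\exp\Big(\frac{\beta Z_S^2}{4m}+tZ_S+\sum_{i\in S}h_iy_i\Big).$$
Introduce the Hubbard–Stratonovich variable
$$a=t+\frac{\beta Z_S}{2m}+\mathcal N\Big(0,\frac\beta{2m}\Big),$$
with an independent Gaussian. Summing out the labels shows that its density is proportional to
$$e^{-m(a-t)^2/\beta}\prod_{i\in S}\cosh(a+s_ih_i).$$
By (9), this is $e^{m\Phi_+(a)+O(m\epsilon_j)}$ on all of $\mathbb R$. Note that $\Phi_+(-a)=\Phi_-(a)$.

Let $\Phi^*=\max_{\mathbb R}\Phi_+$. We have $|\Phi^*|\lesssim1$ and $\int e^{\Phi_+}\lesssim1$. Since $\Phi_+$ is Lipschitz near its maximizer, $\int e^{m\Phi_+}\gtrsim e^{m\Phi^*}/m$. Hence
$$
\Pr\big(\Phi_+(a)\le\Phi^*-z\big)\lesssim m\,e^{Cm\epsilon_j-(m-1)z}.
$$
For $z$ a large constant multiple of $\epsilon_j$, this is at most $n^{-3}$. The Gaussian term exceeds $1$ in absolute value with probability at most $n^{-3}$.

Outside these events, Lemma 5 gives $|a|\ge\beta/4$. So $\operatorname{sgn}a=\operatorname{sgn}Z_S$, and therefore
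$$
\operatorname{sgn}(Z_S)\,\Lambda_\psi(h,\beta,t)\ge-C\epsilon_j. \tag{10}
$$
There are at most $n$ blocks, so we may assume (10) for all of them.

**Step 4: counting signs locates the root.** At $t=0$ we have $\Phi_+(a)-\Phi_-(a)=\langle\psi,g_a(h)\rangle$. By (2), $|\Lambda_\psi(h,\beta,0)|\le C_02^{-j\alpha}$.

Since $\partial_t\Lambda_\psi\ge1$ and $\beta|\bar y|\ge1$, the function $\tau\mapsto\Lambda_\psi(h,\beta,\beta\bar y\tau)$ has a root $\tau^*$ with $|\tau^*|\le C_02^{-j\alpha}$. By (10),
$$\operatorname{sgn}(\bar yZ_S)=\operatorname{sgn}(\tau_S-\tau^*)\qquad\text{whenever }|\tau_S-\tau^*|>C\epsilon_j.$$
Only $O(1)$ thresholds are excluded, so $|\hat\tau_\psi-\tau^*|\lesssim\epsilon_j$. The bound $\partial_t\Lambda_\psi\le3$ finishes the proof. ∎

### B.3 The iteration

Each coarse cube contains at least $cL/\epsilon^2$ sites of the isolated class. By Hoeffding's inequality and Lemma 2, with probability $1-O(n^{-2})$,
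$$|u_Q-\operatorname{avg}_Q\tanh h|\lesssim\epsilon\quad\text{for all coarse }Q,$$
and the mean over the matching is within $C\epsilon$ of its expectation. Assume these events and that of Lemma 6.

The function $f$ oscillates by $O(\omega)$ on every cube of level at least $j_0$. So initially
$$
\|\tilde h-h\|_\infty\le E,\qquad\epsilon\le E\le C\omega. \tag{11}
$$
We show that each round preserves (11).

For a matched pair,
$$\mathbb E\,y_iy_{i'}=\tanh\Big(\beta+\tfrac12\log\frac{\cosh(h_i+h_{i'})}{\cosh(h_i-h_{i'})}\Big).$$
This is Lipschitz in $h$, and its derivative in $\beta$ is bounded below by a positive constant. So step 1 gives $|\tilde\beta-\beta|\lesssim E$.

In step 2, both $h$ and $\tilde h$ are within $C\omega$ of $h_0$ on the relevant cube. The mean value theorem gives
$$|c_Q-\operatorname{avg}_Qh|\lesssim\epsilon+\omega E.$$
Since $|\hat\tau_\psi|\lesssim\omega$, the numbers $t=\beta\bar y\hat\tau_\psi$ and $\tilde t=\tilde\beta\bar y\hat\tau_\psi$ are $O(\omega)$ and differ by $O(\omega E)$. Integrating the derivative bounds of Lemma 5 along a segment gives
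$$
\Lambda_\psi(h,\beta,t)-\Lambda_\psi(\tilde h,\tilde\beta,\tilde t)=k(h_0,\tilde\beta)\langle\psi,h-\tilde h\rangle+O(\omega E).
$$
By Lemma 6, $|c_\psi-\langle\psi,h\rangle|\lesssim\epsilon_j+\omega E$.

Together with Taylor's theorem at level $J$, these bounds make $h$ feasible in step 3. Lemma 1, applied to $h'-h$, gives
$$\|h'-h\|_\infty\le C'(\epsilon+J\omega E).$$
Since $\epsilon=o(\omega)$ and $J\omega\le n^{-c}$, (11) is preserved, and a constant number of rounds gives $E\lesssim\epsilon$. Each round consists of one-dimensional concave maximizations, a monotone search and a linear program, so it takes polynomial time. ∎

## C Lower bounds

### C.1 Proof of Theorem 2

We use the standard Le Cam, Fano and Assouad bounds [20]. Write $P_h$ for the law with field $h$, and $m(h)=\mathbb E_hy$. For every $H$,
$$
\mathrm{KL}(P_h\|P_{h'})+\mathrm{KL}(P_{h'}\|P_h)=\langle h-h',m(h)-m(h')\rangle\le2\|h-h'\|_1. \tag{12}
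$$
Given a level $j$, put $N=2^{jD}$ and $e=c_02^{-j\alpha}$. In each cube $Q$ of that level, place a rescaled copy $\phi_Q$ of a fixed smooth bump, with $0\le\phi_Q\le e$ and $\phi_Q=e$ on the middle half. For small $c_0$, any constant in $[0,1/2]$ plus any sum of these bumps lies in $\mathcal F_\alpha$.

**(a)** By (12), adding one bump costs at most $2en/N$ in divergence. If $2^{j(\alpha+D)}\asymp n/\log n$ and $c_0$ is small, this is at most $\frac1{10}\log N$. Fano's inequality gives $\mathcal M\gtrsim e$. If instead $2^{j(\alpha+D)}\asymp n$, the cost is at most $1/2$, and Assouad's lemma gives root mean squared error at least $ce$.

Next, for any $e\le1/2$, the increments of $\sum_im_i$ along the constant fields $0,e,2e,\dots$ sum to at most $2n$. So some constant $t\in[0,1/2]$ satisfies
$$
\sum_i\big(m_i(t+e)-m_i(t)\big)\le4ne. \tag{13}
$$
By (12), $\mathrm{KL}(P_t\|P_{t+e})\le4ne^2$. Le Cam's bound with $e=1/\sqrt{8n}$ gives the term $n^{-1/2}$.

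**(b)** If $\beta A\ge0$, the FKG inequality shows that $m(h)$ is coordinatewise increasing in $h$. Take $e=c_02^{-j\alpha}$ and $t$ as in (13). Then
$$
\sum_Q\mathrm{KL}(P_{t+\phi_Q}\|P_t)\le\sum_Q\langle\phi_Q,m(t+e)-m(t)\rangle\le4ne^2.
$$
If $|\beta|\le1/2$, the same sum is $O(ne^2)$ by (7). Choose $2^{j(2\alpha+D)}\asymp n/\log n$ and $c_0$ small. The average divergence is then at most $\frac1{10}\log N$, and Fano's inequality applies. ∎

### C.2 Proof of Theorem 3

Use the network of Theorem 1 for a smoothness slightly below $1$. This gives the first claim.

For the second, let $f=0$ and $\xi_i=y_i-\tanh(\beta(Ay)_i)$. Put $e=c_0n^{-1/3}$ and $b=\lambda e$, where $\lambda$ is a large integer. Let $\phi(x)=b-|x-1/2|$, with positive part $\phi_+$.

The isolated class contributes to $\langle\xi,\phi_+\rangle$ a Rademacher sum of variance at least $cnb^3$, by Lemma 2. The remaining contribution is independent of it and symmetric. By the Paley–Zygmund inequality,
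$$
\Pr\big(\langle\xi,\phi_+\rangle\ge c_1\sqrt{nb^3}\big)\ge c_1, \tag{14}
$$
where $c_1$ does not depend on $\lambda$ or $c_0$.

Suppose the MPLE has loss at most $e$. Its residuals $\hat\xi$ then satisfy $\|\hat\xi-\xi\|_\infty\le e$. Since $\max(\hat f,\phi)$ lies in the convex set $\mathcal F_1$, first-order optimality gives $\langle\hat\xi,g\rangle\le0$ for $g=(\phi-\hat f)_+$. On the grid, $0\le g\le2b$, and $g$ vanishes outside $|x-1/2|\le2b$. Hence $\langle\xi,g\rangle\lesssim enb^2$.

On the grid, $g-\phi_+$ is $3$-Lipschitz and bounded by $e$. Split the interval $|x-1/2|\le2b$ into $4\lambda$ intervals $I$ of length $e$. Let $\Sigma_{I,k}$ be the partial sums of $\xi$ in $I$. Summation by parts gives
$$
|\langle\xi,g-\phi_+\rangle|\le Y:=\sum_I\Big(e\,|\Sigma_{I,\mathrm{last}}|+\frac3n\sum_k|\Sigma_{I,k}|\Big).
$$
By Lemma 3, $\mathbb EY\lesssim\lambda e\sqrt{ne}=\sqrt{nb^3/\lambda}$. Thus loss at most $e$ implies
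$$
\langle\xi,\phi_+\rangle\le Y+C\sqrt{\lambda c_0^3}\,\sqrt{nb^3}.
$$
Choose $\lambda$ large and then $c_0$ small. By Markov's inequality, the right side is below $c_1\sqrt{nb^3}$ except with probability $c_1/2$. By (14), the loss exceeds $e$ with probability at least $c_1/2$. ∎

## D Linear classes: proof of Theorem 4

Write $\mu=P_{\eta^*}$, and let $\xi$ be its residual vector as in A.3.

### D.1 Upper bound

Let $\Pi$ be the projection onto the column space of $X$. Then $|\Pi_{ij}|\le M^2/(\kappa n)$. So $a=(I-\Pi)\nabla H$ satisfies the assumptions of Lemma 4, and $|\partial_ia_i|\lesssim1/n$. Put
$$G=\|a\|^2,\qquad Y^2=\frac{\langle a,\xi\rangle^2}{1+G}+\|\Pi\xi\|^2.$$

Let $v=(u,b)=\hat\eta-\eta^*$. Expand the log pseudo-likelihood to second order, and split $Xu+b\nabla H$ orthogonally into $ba$ and its image under $\Pi$. This gives
$$c\,\Gamma_v\le\langle Xu+b\nabla H,\xi\rangle\le Y\sqrt{b^2+\Gamma_v}.$$
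Since $\|v\|\le2B$, we get $\sqrt{\|v\|^2+\Gamma_v}\lesssim1+Y$, and so $\|v\|_\star\lesssim\sigma(1+Y)$. By Cauchy–Schwarz, it remains to prove $\mathbb E_\mu Y^2\lesssim1$.

Lemma 3 gives $\mathbb E_\mu\|\Pi\xi\|^2\lesssim d$. For the other term, let $\nu_\lambda\propto e^{-\lambda G}\mu$ with $\lambda\in[0,1]$. This measure is regular by Lemma 4, and its residuals satisfy $\|\xi^\lambda-\xi\|\le\lambda\|\nabla G\|$.

Apply Lemma 3 to the functions $a_i-y_i\partial_ia_i$, which differ from $a_i$ by $O(1/n)$. We obtain
$$
\mathbb E_{\nu_\lambda}\langle a,\xi\rangle^2\lesssim\mathbb E_{\nu_\lambda}\big[1+G+\lambda^2G\|\nabla G\|^2\big].
$$
Now use $\lambda Ge^{-\lambda G/2}\le1$, and apply Lemma 4 under $\nu_{\lambda/2}$. This yields
$$
\mathbb E_\mu\big[e^{-\lambda G}\langle a,\xi\rangle^2\big]\lesssim\mathbb E_\mu\big[e^{-\lambda G/2}(1+G)\big].
$$
Integrate over $\lambda\in[0,1]$. Since $\int_0^1e^{-\lambda G}d\lambda\asymp1/(1+G)$, we get $\mathbb E_\mu Y^2\lesssim1$. ∎

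### D.2 Lower bound

Let $\mathfrak R$ denote the local minimax risk in Theorem 4.

**Lemma 7.** *Suppose $s>0$ and $4s\|v\|\le\rho$. If one measure $\nu$ satisfies $\mathrm{KL}(\nu\|P_{\eta^*+tv})\le z$ for all $t\in[s,4s]$, then $\|v\|_\star\le12\,\mathfrak R\sqrt{1+z}/s$.*

*Proof.* The function $K(t)=\mathrm{KL}(\nu\|P_{\eta^*+tv})$ is the log-partition function plus an affine function. It is convex with values in $[0,z]$, so $K'(3s)-K'(2s)\le2z/s$.

Split $[2s,3s]$ into $N=\lceil2\sqrt{1+z}\rceil$ equal intervals. The symmetrized divergence between the endpoints of an interval is its length times the increment of $K'$. For some interval this is at most $2z/N^2\le1/2$. Pinsker's inequality and Le Cam's bound give $\mathfrak R\ge s\|v\|_\star/(4N)$. ∎

Take $\nu=\mu$, $\|v\|=1$ and $s=\rho/4$. Then $z=O(n)$ is admissible, so by homogeneity
$$
\|v\|_\star\lesssim(\mathfrak R/\rho)\sqrt n\,\|v\|\qquad\text{for all }v. \tag{15}
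$$

**Step 1: follow each direction to high temperature.** Choose $\bar\beta\in\{\pm1/(2q)\}$ so that $\tau=\bar\beta-\beta^*$ satisfies $|\tau|\ge1/(2q)$. Let
$$\mathcal U=\{u\in n^{-1/2}\mathbb Z^d:\ \|u\|\le2/\sqrt\kappa+\sqrt d\}.$$
For $u\in\mathcal U$, write $\Gamma_u=\Gamma_{(u,1)}$ and $v_u=\tau(u,1)$, and define
$$
\pi_u=P_{\eta^*+v_u},\qquad w_u=\mathbb E_\mu e^{-\Gamma_u},\qquad \nu_u=e^{-\Gamma_u}\mu/w_u,\qquad\gamma_u=\mathbb E_{\nu_u}\Gamma_u.
$$
Put $K_u(t)=\mathrm{KL}(\nu_u\|P_{\eta^*+tv_u})$. The measure $\nu_u$ is regular by Lemma 4, and $\pi_u$ has inverse temperature $\bar\beta$. So (7) and Lemma 4 give
$$K_u(1)\le C\,\mathbb E_{\nu_u}\big[\Gamma_u+\|\nabla\Gamma_u\|^2\big]\le C_1\gamma_u.$$
Also $K_u(0)=-\log w_u-\gamma_u$.

Choose an integer $k\asymp1/\rho$ such that $s=1/k$ satisfies $s\le1/4$, $sC_1\le1/4$ and $4s\|v_u\|\le\rho$ for all $u$. Define $p_u$ and $z_u$ by
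$$
p_u^{1-s}=\sum_y\mu(y)^{1-s}\pi_u(y)^s,\qquad z_u=\log(p_u/w_u).
$$
Since $P_{\eta^*+sv_u}=\mu^{1-s}\pi_u^s/p_u^{1-s}$,
$$
0\le K_u(s)=(1-s)(z_u-\gamma_u)+sK_u(1)\le(1-s)z_u-\gamma_u/2.
$$
Hence $z_u\ge0$, $K_u(s)\le z_u$ and $K_u(1)\le2C_1z_u$. By convexity, $K_u\lesssim z_u$ on $[s,1]$. Lemma 7 gives
$$
\|(u,1)\|_\star\lesssim(\mathfrak R/\rho)\sqrt{1+z_u}. \tag{16}
$$

**Step 2: sum over directions.** We show that $\Sigma=\sum_up_u\le(Ck)^d$. Writing $p_u=p_u^sp_u^{1-s}$, Hölder's inequality gives
$$
\Sigma^k=\Big(\sum_y\mu(y)^{1-s}\sum_u(p_u\pi_u(y))^s\Big)^k
\le\sum_{u_1,\dots,u_k}\ \prod_jp_{u_j}^{1/k}\ \sum_y\prod_j\pi_{u_j}(y)^{1/k}.
$$
By Lemma 3, the log-partition function is $cn$-strongly convex in $\theta$ on bounded sets. With $\bar u$ the mean of the $u_j$, the sum over $y$ is therefore at most
$$
\exp\Big(-\frac{cn}k\sum_j\|u_j-\bar u\|^2\Big).
$$
By the arithmetic-geometric mean inequality and symmetry, we may replace $\prod_jp_{u_j}^{1/k}$ by $p_{u_1}$. Moreover, $\sum_j\|u_j-u_1\|^2\le4k\sum_j\|u_j-\bar u\|^2$. Thus
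$$
\Sigma^k\le\Sigma\,\Big(\sum_{x\in\mathbb Z^d}e^{-c\|x\|^2/k^2}\Big)^{k-1},
$$
which proves the claim.

Let $\Xi(y)=\sum_ue^{z_u-\Gamma_u(y)}$. Then $\mathbb E_\mu\Xi=\Sigma$, and $z_u\le\Gamma_u(y)+\log(1+\Xi(y))$ for every $u$ and $y$. By (16),
$$
\|v\|_\star^2\lesssim(\mathfrak R/\rho)^2\,\big(\|v\|^2+\Gamma_v(y)\big)\big(1+\log(1+\Xi(y))\big) \tag{17}
$$
for all $v=(u,1)$ with $u\in\mathcal U$.

**Step 3: extend to all directions.** Let $v=(u,b)\ne0$. If $\|u\|\ge2|b|/\sqrt\kappa$, then
$$\sqrt{\Gamma_v}\ge\sqrt{\kappa n}\,\|u\|-|b|\sqrt n\gtrsim\sqrt n\,\|v\|,$$
and (15) gives (17).

Otherwise, rescale so that $b=1$, and choose $u'\in\mathcal U$ with $\|u-u'\|\le\sqrt{d/n}$. Replacing $u$ by $u'$ changes $\sqrt{\Gamma_v}$ by at most $M\sqrt d$. By (15), it changes $\|v\|_\star$ by $O(\mathfrak R/\rho)$. So (17) holds for every $v$.

Jensen's inequality now gives
$$
\mathbb E_\mu\sigma^2\lesssim(\mathfrak R/\rho)^2\big(1+\log(1+\Sigma)\big)\lesssim\mathfrak R^2\rho^{-2}\log(2/\rho).\qquad∎
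$$
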